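# Minimax Optimal and Efficient Contextual Multinomial Logit Bandits with General Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual multinomial logit (MNL) bandits model a seller who repeatedly offers at most $K$ of $N$ items to customers with context-dependent preferences. For a general value function class $\mathcal F$, the known regret bounds, due to Zhang and Luo (2024), are of order $K^2\sqrt{NT\log|\mathcal F|}$ or larger. We show that the minimax regret is in fact
$$\Theta\Big(\sqrt{(N/K)\,T\log|\mathcal F|}\Big),$$
so larger assortments make the problem easier. The upper bound allows adversarial contexts and rewards and arbitrary nonnegative values. The lower bound holds with i.i.d. contexts whenever $K\le N/4$ and $|\mathcal F|$ and $T$ are polynomially large. We also improve the known reductions to online and offline regression by factors of $K^{2.5}$ and $K^2$, and lower their running time from $N^{O(K)}$ to $\mathrm{poly}(N)$. For the $d$-dimensional linear class, we obtain $\tilde O(\sqrt{dNT/K})$ regret in polynomial time with no dependence on the curvature constant $\kappa$, which answers an open question of Zhang and Luo.

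## 1 Introduction

The MNL bandit (Rusmevichientong et al., 2010) is the basic model for learning which products to display. In each of $T$ rounds, a learner offers at most $K$ of $N$ items, a customer buys one of them or leaves, and the learner collects the reward of the purchased item. The purchase probabilities are proportional to unknown item values, which in the contextual problem are a function of an observed context.

Most work takes this function to be log-linear. Zhang and Luo (2024) initiated the study of an arbitrary class $\mathcal F$ containing the truth. Their $\sqrt T$-regret bounds grow at least quadratically in $K$, and their oracle-based $\sqrt T$-type algorithms optimize over all assortments. For the linear class with adversarial contexts, they asked whether any efficient algorithm, even for small $K$, has $\sqrt T$ regret without exponential dependence on the parameter norm $B$.

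**Contributions.** We determine the minimax regret for finite classes and answer this question affirmatively.

In Section 3, we consider stochastic contexts and rewards. We construct a closed-form exploration rule (Lemma 2) and use it in a polynomial-time reduction to offline regression whose regret has no factor of $K$ (Theorem 5). We also prove the lower bound (Theorem 7).

In Section 4, we consider adversarial contexts and rewards. We show that the Decision-Estimation Coefficient (DEC) in Hellinger distance is $O(N/(K\gamma))$ (Theorem 9). The bound continues to hold when a randomized estimate is summarized by its coordinate-wise median. This lets us use a tempered posterior, which has a fast estimation rate and is log-concave for the linear class.

Table 1 gives the comparison. Three points stand out.

- The bound for finite classes is **optimal up to a universal constant** in the range of Theorem 7.
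- The algorithm for the linear class runs in **polynomial time for every $K$**. Its regret is logarithmic in $B$ and contains no $\kappa$, even in an additive term. Here $\kappa$ is the largest value of $1/(\mu_i\mu_0)$ over the model's choice probabilities, and it can be exponential in $B$.
- The results of Section 4 **do not assume that no-purchase is the most likely outcome**.

Our offline reduction does keep that assumption, and it remains a factor $\sqrt K$ above the minimax rate. In the stochastic setting, the minimax rate is attained by the algorithm of Section 4.

**Table 1.** Regret bounds, with logarithmic factors omitted in the first and last rows. In the oracle rows, times are per round and exclude the oracle.

| Setting | Zhang and Luo (2024) | This paper |
|---|---|---|
| Stochastic, offline oracle with error $C/n$ | $K^2\sqrt{NTC}$, time $N^{O(K)}$ | $\sqrt{NTC}$, time $\mathrm{poly}(N)$ (Theorem 5) |
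| Adversarial, online oracle | $K^2\sqrt{NT\,\mathbf{Reg}_{\log}}$, time $N^{O(K)}$ | $\sqrt{NT\,\mathbf{Reg}_{\log}/K}$, time $\mathrm{poly}(N)$ (Theorem 10) |
| Adversarial, finite class | $K^{2.5}\sqrt{NT\log\lvert\mathcal F\rvert}$ | $\sqrt{NT\log\lvert\mathcal F\rvert/K}$, tight (Corollary 12, Theorem 7) |
| Adversarial, linear class | $K^{2.5}\sqrt{dNT}$, inefficient; $(NKB)^{1/3}T^{5/6}$, efficient | $\sqrt{dNT/K}$, efficient (Corollary 12) |

**Related works.** Without contexts, the minimax regret is $\tilde\Theta(\sqrt{NT})$ for $K\le N/4$ (Agrawal et al., 2019; Chen and Wang, 2018), and it is independent of $N$ for $K=N$ (Chen et al., 2018).

For the linear class, Lee and Oh (2024) obtain $\tilde O(d\sqrt T+\kappa d^2)$ up to factors polynomial in $B$, and Lee and Oh (2025) sharpen the dependence on $B$. Zhang et al. (2026) obtain a leading term $\tilde O(\sqrt{dT\log N})$. To our knowledge, all bounds in this line retain $\kappa$ in an additive term. They are incomparable with our linear bound: they are better when $\kappa$ is small and $N/K$ is large, and they can be vacuous when $B$ is large.

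Hwang et al. (2025) treat non-linear parametric utilities under an additional geometric condition. For arbitrary classes, we know of no bound whose dependence on $K$ is better than the $K^2$ of Zhang and Luo (2024). Appendix A credits the techniques on which we build.

## 2 Notations and Preliminary

**Notations.** Let $[N]=\{1,\dots,N\}$, let $\mathcal S$ be the family of subsets of $[N]$ of size at most $K$, and put
$$A=\lceil N/K\rceil .$$
For a vector $g$, write $g(S)=\sum_{i\in S}g_i$. For values $v\in[0,\infty)^N$, put $v_0=1$, $Z_v(S)=1+v(S)$, and $\mu_i(S,v)=v_i/Z_v(S)$ for $i\in S\cup\{0\}$. For rewards $r\in[0,1]^N$, define
$$R(S,v)=\sum_{i\in S}r_i\mu_i(S,v),\qquad \rho_v=\max_{S\in\mathcal S}R(S,v),\qquad S^{>z}=\{i\in S:r_i>z\}.$$
We suppress the dependence on $r$. The squared Hellinger distance is
$$H_S^2(y,v)=\sum_{i\in S\cup\{0\}}\Big(\sqrt{\mu_i(S,y)}-\sqrt{\mu_i(S,v)}\Big)^2 .$$
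It is at most the KL divergence. Running times count arithmetic operations.

In round $t$, the learner observes a context $x_t\in\mathcal X$ and rewards $r_t\in[0,1]^N$, offers $S_t\in\mathcal S$, and observes $i_t\sim\mu(S_t,f^\star(x_t))$. With round $t$ evaluated under $r_t$, the regret is
$$\mathbf{Reg}_{\mathsf{MNL}}=\mathbb E\sum_{t=1}^T\Big(\rho_{f^\star(x_t)}-R(S_t,f^\star(x_t))\Big).$$

**Assumption 1.** The function $f^\star$ belongs to a known class $\mathcal F$ of maps $\mathcal X\to[0,\infty)^N$.

We use two running examples. The first is a *finite class*. The second is the *linear class*
$$f_{\theta,i}(x)=\exp(\theta^\top x_i-B_0),\qquad \theta,x_i\in\mathbb R^d,\quad\|\theta\|_2\le B,\quad\|x_i\|_2\le1,$$
with a known offset $B_0$. Zhang and Luo take $B_0=B$, while the usual linear model has $B_0=0$. The log loss $-\log\mu_i(S,f_\theta(x))$ is convex, $2$-Lipschitz and $1$-smooth in $\theta$, since its gradient is a difference of two points of the unit ball and its Hessian is a covariance matrix on that ball.

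The empty set is allowed only for convenience. Offering $\{1\}$ in its place can only increase the reward and the Hellinger distance, so it preserves our guarantees.

We repeatedly use the identity
$$Z_v(S)\big(\lambda-R(S,v)\big)=\lambda-\sum_{i\in S}v_i(r_i-\lambda)\qquad(\lambda\in\mathbb R).\tag{1}$$
Applying it to $S^{>\rho_v}$ with $\lambda=\rho_v$ gives
$$\sum_{i\in S}v_i(r_i-\rho_v)_+\le\rho_v\le1\qquad(S\in\mathcal S).\tag{2}$$
It also shows that $S^{>\rho_v}$ is optimal whenever $S$ is. We fix an optimal set $S_v$ whose items all have $r_i>\rho_v$. It is computable in $\mathrm{poly}(N)$ time (Rusmevichientong et al., 2010).

Zhang and Luo recover the values from the choice probabilities at a cost of $K^4$ in squared error. Our starting point is that this cost disappears under suitable weights. By (2), the margins $(r_i-\rho_y)_+$ are such weights.

**Lemma 1.** *Let $y,v\in[0,\infty)^N$, and let $\alpha_i\in[0,1]$ satisfy $\sum_{i\in S}\alpha_iy_i\le1$. Then*
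$$\sum_{i\in S}\alpha_i(\sqrt{v_i}-\sqrt{y_i})^2\le2Z_v(S)H_S^2(y,v).$$

*Proof.* With $c=\sqrt{Z_v(S)/Z_y(S)}$,
$$Z_v(S)H_S^2(y,v)=(1-c)^2+\sum_{i\in S}(\sqrt{v_i}-c\sqrt{y_i})^2.\tag{3}$$
Multiply $(\sqrt{v_i}-\sqrt{y_i})^2\le2(\sqrt{v_i}-c\sqrt{y_i})^2+2(1-c)^2y_i$ by $\alpha_i$ and sum over $S$. ∎

## 3 Contextual MNL Bandits with Stochastic Contexts and Rewards

In this section, the pairs $(x_t,r_t)$ are i.i.d. from an unknown distribution. We first build the exploration rule shared by all our algorithms.

### 3.1 A Closed-Form Exploration Rule

Fix rewards $r$, a prediction $u\in[0,\infty)^N$, and $\gamma>0$. An item reveals less about its value when it is offered alongside attractive items. We therefore define the *exposure* of item $i$ under a measure $\nu$ on $\mathcal S$ as
$$e_i(\nu)=\sum_{S\ni i}\frac{\nu(S)}{Z_u(S)}.$$
By (1), the cost of exploration is linear in the weights $\nu(S)/Z_u(S)$. This allows an inverse-gap weighting of individual items. Put
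$$\lambda=\rho_u+\frac{6A}{\gamma},\qquad g_i=u_i(r_i-\lambda)_+,$$
and define a measure $\nu_1$ as follows.

1. Let $P$ consist of $K$ items with the largest $g_i$, and let $\sigma=\lambda-g(P)$. By (2), $\sigma>0$.
2. Let $\tau$ solve $\sum_{k\in P}(\tau-g_k)_+=\sigma$, and let $J=\{k\in P:g_k<\tau\}$.
3. Set
$$\omega_0=\frac{2A}{\gamma\sigma},\qquad\omega_i=\frac{g_i}{\gamma(\tau-g_i)}\quad(i\notin P),\qquad W=\sum_{i\notin P}\omega_i .$$
Set $\omega_k=\omega_0-W/|J|$ for $k\in J$, and $\omega_k=\omega_0$ for $k\in P\setminus J$.
4. Let $\pi$ be a distribution on $K$-element sets with inclusion probabilities $\omega_i/\omega_0$. For each $S$, let $\nu_1$ place mass $\omega_0\,\pi(S)\,Z_u(S^{>\lambda})$ on $S^{>\lambda}$.

**Lemma 2.** *The measure $\nu_1$ is well defined, is computable in $\mathrm{poly}(N)$ time, and has total mass at most $1/2$. Moreover,*
$$\sum_S\nu_1(S)\big(\lambda-R(S,u)\big)\le\frac{3A}{\gamma},\tag{4}$$
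$$\sum_{i\in S:\,g_i>0}\frac{g_i}{\gamma\,e_i(\nu_1)}\le2\big(\lambda-g(S)\big)\qquad\text{for all }S\in\mathcal S.\tag{5}$$

This is a weighted counterpart of the low-regret-high-dispersion property of Zhang and Luo. The weights $g_i$ sum to at most one on any $K$ items, and hence to at most $A$ in total. This is why $N/K$ replaces $N$.

### 3.2 Reduction to Offline Regression

In this subsection only, all values lie in $[0,1]$.

**Assumption 2.** Given $n$ i.i.d. tuples $(x,S,i)$ with $i\sim\mu(S,f^\star(x))$, the oracle $\mathsf{Alg}_{\mathsf{off}}$ returns $\hat f:\mathcal X\to[0,1]^N$ such that, with probability at least $1-\delta$,
$$\mathbb E_{x,S}\,H_S^2(\hat f(x),f^\star(x))\le\mathbf{Err}(n,\delta).$$

The log loss oracle of Zhang and Luo satisfies this assumption with the same error function. The standard analysis of maximum likelihood gives the following rates.

**Lemma 3.** *Empirical log loss minimization satisfies Assumption 2 with:*

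- *(Finite class)* $\mathbf{Err}(n,\delta)=2\log(|\mathcal F|/\delta)/n$;
- *(Linear class, $B_0=B$)* $\mathbf{Err}(n,\delta)=O\big((d\log(2+Bn)+\log(1/\delta))/n\big)$.

For $\gamma\ge2N$, let $q^{\mathsf{off}}_\gamma(u,r)$ be the distribution that consists of $\nu_1$, an additional mass $1/\gamma$ on each singleton, and the remaining mass on $S_u$.

> **Algorithm 1** (offline oracle). Let $f_1\equiv0$. For epochs $m=1,2,\dots$:
> 1. Set $n_m=2^{m-1}$, $\mathcal E_m=\mathbf{Err}(n_m,T^{-2})$, and $\gamma_m=\max\{2N,\sqrt{N/\mathcal E_m}\}$.
> 2. For $n_m$ rounds, offer $S_t\sim q^{\mathsf{off}}_{\gamma_m}(f_m(x_t),r_t)$.
> 3. Run $\mathsf{Alg}_{\mathsf{off}}$ on this epoch's data to obtain $f_{m+1}$.

The exposures depend on the current prediction, which may be wrong. We handle this with an error measure that contracts from one epoch to the next.

**Lemma 4.** *For every $r$ and $v\in[0,1]^N$, there is a function $\Psi:[0,1]^N\to[0,1]$ such that, for all $u,y\in[0,1]^N$ and $\gamma\ge2N$, the distribution $q=q^{\mathsf{off}}_\gamma(u,r)$ satisfies*
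$$\rho_v-\mathbb E_{S\sim q}R(S,v)\le10\Psi(u)+\frac{10N}{\gamma},\tag{6}$$
$$\Psi(y)\le\frac14\Psi(u)+\frac N\gamma+712\gamma\,\mathbb E_{S\sim q}H_S^2(y,v).\tag{7}$$

**Theorem 5.** *Under Assumptions 1 and 2, with values in $[0,1]$, Algorithm 1 ensures*
$$\mathbf{Reg}_{\mathsf{MNL}}=O\Bigg(1+\sum_{m=1}^{\lceil\log_2(T+1)\rceil}2^m\sqrt{N\,\mathbf{Err}(2^{m-1},T^{-2})}\Bigg).$$
*It uses $O(\log T)$ oracle calls and $\mathrm{poly}(N)$ additional time per round.*

Substituting Lemma 3 gives the following.

**Corollary 6.** *With values in $[0,1]$ and empirical log loss minimization, Algorithm 1 ensures:*

- *(Finite class)* $\mathbf{Reg}_{\mathsf{MNL}}=O\big(\sqrt{NT\log(|\mathcal F|T)}\big)$;
- *(Linear class, $B_0=B$)* $\mathbf{Reg}_{\mathsf{MNL}}=O\big(\sqrt{dNT\log((2+B)T)}\big)$.

### 3.3 A Lower Bound

**Theorem 7.** *There is a universal constant $c>0$ with the following property. Let $N\ge4K$, $F\ge(N/K)^6$, and $T\ge(N/K)^4\log F$. There are a class $\mathcal F$ of at most $F$ functions with values in $[\frac1{4K},\frac1K]$ and a context distribution such that, with $r_t\equiv\mathbf 1$, every algorithm has*
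$$\mathbf{Reg}_{\mathsf{MNL}}\ge c\sqrt{(N/K)\,T\log F}$$
*for some $f^\star\in\mathcal F$.*

The usual construction hides one good group of $K$ items per context, and it loses a factor $\sqrt{\log(N/K)}$. We avoid this loss by making the special group better or worse than the others according to an unknown parity of the context.

## 4 Contextual MNL Bandits with Adversarial Contexts and Rewards

We now let an adaptive adversary choose $(x_t,r_t)$, and we allow arbitrary nonnegative values.

### 4.1 Reduction to Online Regression

Our oracle may output a distribution over predictors.

**Assumption 3.** Before round $t$, the oracle $\mathsf{Alg}_{\mathsf{on}}$ outputs a distribution $p_t$ over maps $\mathcal X\to[0,\infty)^N$. For any adaptively chosen $(x_t,S_t)$ with $i_t\sim\mu(S_t,f^\star(x_t))$,
$$\mathbb E\sum_{t=1}^T\mathbb E_{f\sim p_t}H^2_{S_t}(f(x_t),f^\star(x_t))\le\mathbf{Est},$$
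where $\mathbf{Est}\ge1$ is known.

An oracle with log loss regret $\mathbf{Reg}_{\log}$, as assumed by Zhang and Luo, is the special case in which $p_t$ is a point mass and $\mathbf{Est}=\max\{1,\mathbf{Reg}_{\log}\}$.

A mixture of MNL models is generally not an MNL model, whereas our exploration rule needs a single value vector. An approximate median in each coordinate turns out to be enough. Call $u$ *central* for a distribution $p$ on $[0,\infty)^N$ if, for every $i$,
$$\Pr_{y\sim p}[y_i\le u_i]\ge\tfrac13\qquad\text{and}\qquad\Pr_{y\sim p}[y_i\ge u_i]\ge\tfrac13 .$$
Let $\delta(s,s')=|s-s'|/\max\{s,s'\}$ be the relative error, with $\delta(0,0)=0$.

**Lemma 8.** *Let $u$ be central for $p$, let $v\in[0,\infty)^N$, and let $S\in\mathcal S$. If $0\le b_i\le\max\{u_i,v_i\}$ and $b(S)\le1$, then*
$$\sum_{i\in S}b_i\,\delta(u_i,v_i)^2\le288\min\{Z_u(S),Z_v(S)\}\;\mathbb E_{y\sim p}H_S^2(y,v).$$

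The measure $\nu_1$ handles items whose values are underestimated by at most a factor of two. To detect larger errors, Algorithm 1 offers singletons, at a cost of $N/\gamma$. We now test $K$ items at once.

Partition $[N]$ into blocks $C_1,\dots,C_A$ of size at most $K$. With $\lambda$ and $g$ as in Section 3.1, define
$$\nu_2(S)=\frac{Z_u(S)}{\gamma}\sum_{j=1}^A\mathrm{Leb}\big\{z:\lambda<z<1,\ C_j^{>z}=S\big\}.$$
This measure is supported on at most $N+1$ sets, and it vanishes if $\lambda\ge1$. Otherwise block $j$ contributes mass $(1-\lambda+g(C_j))/\gamma$, which is at most $1/\gamma$ by (2). In both cases,
$$\nu_2(\mathcal S)\le\frac A\gamma,\qquad e_i(\nu_2)=\frac{(r_i-\lambda)_+}{\gamma}.\tag{8}$$
For $\gamma\ge2A$, let $q^{\mathsf{on}}_\gamma(u,r)$ be $\nu_1+\nu_2$ with the remaining mass on $S_u$.

**Theorem 9.** *Let $u$ be central for $p$, let $\gamma\ge2A$, and let $q=q^{\mathsf{on}}_\gamma(u,r)$. For every $v\in[0,\infty)^N$,*
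$$\rho_v-\mathbb E_{S\sim q}R(S,v)\le\frac{15A}{\gamma}+1440\,\gamma\,\mathbb E_{S\sim q}\mathbb E_{y\sim p}H_S^2(y,v).$$

After rescaling $\gamma$, this bounds the Hellinger DEC by $O(N/(K\gamma))$. The corresponding bound of Zhang and Luo, in squared Euclidean distance, is $O(NK^4/\gamma)$.

> **Algorithm 2** (online oracle). Let $\gamma=\max\{2A,\sqrt{AT/\mathbf{Est}}\}$, and let $n_0$ be the least odd integer that is at least $72\log(2NT)$. In round $t$:
> 1. Obtain $p_t$ from $\mathsf{Alg}_{\mathsf{on}}$ and observe $(x_t,r_t)$.
> 2. Draw $n_0$ independent predictors from a distribution within total variation distance $1/12$ of $p_t$.
> 3. Let $u_t$ be the coordinate-wise median of their values at $x_t$.
> 4. Offer $S_t\sim q^{\mathsf{on}}_\gamma(u_t,r_t)$ and pass $(x_t,S_t,i_t)$ to the oracle.

**Theorem 10.** *Under Assumptions 1 and 3, Algorithm 2 ensures*
$$\mathbf{Reg}_{\mathsf{MNL}}=O\Big(\sqrt{(N/K)\,T\cdot\mathbf{Est}}\Big).$$
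*Apart from oracle access, it takes $\mathrm{poly}(N,\log T)$ time per round.*

For the linear class, online gradient descent has log loss regret $O(B\sqrt T)$ (Zhang and Luo, 2024). For $B\ge1$, Theorem 10 therefore improves their dimension-free bound from $O(K^2\sqrt{NB}\,T^{3/4})$ to $O(\sqrt{NB/K}\,T^{3/4})$.

### 4.2 Optimal Regret via a Tempered Posterior

Let $p_1$ be uniform on $\mathcal F$, or uniform on the parameter ball for the linear class. Define
$$p_t(df)\propto p_1(df)\prod_{s<t}\sqrt{\mu_{i_s}(S_s,f(x_s))}.\tag{9}$$

**Lemma 11.** *The oracle (9) satisfies Assumption 3 with:*

- *(Finite class, $|\mathcal F|\ge2$)* $\mathbf{Est}=2\log|\mathcal F|$;
- *(Linear class)* $\mathbf{Est}=2d\log(1+BT/d)+4d$.

*For the linear class, each sample required by Algorithm 2 can be drawn in $\mathrm{poly}(d,K,B,T)$ time.*

Feel-Good Thompson Sampling adds an optimism term to the posterior, which destroys log-concavity. Here all exploration is done by $q^{\mathsf{on}}_\gamma$, so no such term is needed. Theorem 10 and Lemma 11 give our main upper bounds.

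**Corollary 12.** *Under Assumption 1, Algorithm 2 with the oracle (9) ensures:*

- *(Finite class)* $\mathbf{Reg}_{\mathsf{MNL}}=O\big(\sqrt{(N/K)\,T\log|\mathcal F|}\big)$;
- *(Linear class, any $B_0$)* $\mathbf{Reg}_{\mathsf{MNL}}=O\big(\sqrt{(N/K)\,dT\log(2+BT/d)}\big)$, *in $\mathrm{poly}(d,N,B,T)$ time.*

The first bound matches Theorem 7. The second answers the closing question of Zhang and Luo (2024). We leave open whether $O(\log T)$ calls to an offline oracle suffice to attain the rate with $N/K$.

## Appendix A. Additional Related Works

**Reductions.** The online reduction follows Foster and Rakhlin (2020) and the DEC framework of Foster et al. (2021), which also allows randomized estimators. The epoch structure of Algorithm 1 is due to Simchi-Levi and Xu (2022). Zhang and Luo (2024) brought both frameworks, as well as singleton exploration, to MNL bandits.

**Exploration.** Inverse-gap weighting originates with Abe and Long (1999). Related rules for semi-bandit feedback appear in Sen et al. (2021) and Qin and Zhang (2026). Prediction-dependent weights under Hellinger-type losses appear in Foster and Krishnamurthy (2021) and Yin et al. (2026). Dividing by $Z_u(S)$ is the standard linearization of static assortment optimization (Davis et al., 2013). Chen et al. (2018) explore reward level sets in the uncapacitated problem.

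**Estimation.** Lemmas 3 and 11 use standard likelihood arguments (Zhang, 2006; Chen et al., 2022), which we include for completeness. Foster et al. (2018) use log-concave sampling to avoid exponential constants in logistic regression.

**Lower bounds.** The product construction over contexts follows Agarwal et al. (2012). Hiding a special expert inside a special batch, in order to gain a logarithmic factor, is used by Chase et al. (2025) for adversarial bandits with expert advice. We implement that idea with i.i.d. contexts and MNL feedback.

## Appendix B. Omitted Details in Section 3

### B.1 Proof of Lemma 2

**The construction is valid.** By (2), $g(S)\le\rho_u\le1$ for every $S\in\mathcal S$, so $\sum_ig_i\le A$. Since $\sigma>0$, the level $\tau$ is unique and exceeds $\min_{k\in P}g_k$. In particular, $J\ne\emptyset$.

For $i\notin P$, we have $\sigma=\sum_{k\in J}(\tau-g_k)\le|J|(\tau-g_i)$. Hence
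$$0\le\omega_i\le\frac{|J|g_i}{\gamma\sigma}\le\frac{g(P)}{\gamma\sigma}\le\omega_0,\qquad W\le\frac{|J|A}{\gamma\sigma}=\frac{|J|\omega_0}{2}.$$
Thus $\omega_k\in[\omega_0/2,\omega_0]$ for $k\in P$. The numbers $\omega_i/\omega_0$, $i\in[N]$, lie in $[0,1]$ and sum to $K$.

We obtain $\pi$ by systematic sampling (Madow, 1949). Cut $[0,K)$ into consecutive half-open intervals of lengths $\omega_i/\omega_0$, draw $U$ uniformly from $[0,1)$, and select the items whose intervals meet $U+\mathbb Z$. This distribution has at most $N$ atoms, which can be listed in polynomial time. By construction, $e_i(\nu_1)=\omega_i$ whenever $r_i>\lambda$.

**Proof of (4).** By (1),
$$\begin{aligned}\sum_S\nu_1(S)\big(\lambda-R(S,u)\big)&=\omega_0\lambda-\sum_{i=1}^N\omega_ig_i
=\omega_0\sigma+\frac{W}{|J|}g(J)-\sum_{i\notin P}\omega_ig_i\\
&\le\frac{2A}\gamma+\sum_{i\notin P}\omega_i(\tau-g_i)\le\frac{3A}\gamma .\end{aligned}$$
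Every set has $\lambda-R(S,u)\ge6A/\gamma$, so the total mass of $\nu_1$ is at most $1/2$.

**Proof of (5).** The items of $S\cap P$ have $\gamma\omega_i\ge A/\sigma$. They contribute at most $\sigma g(P)/A\le\sigma\le\lambda-g(S)$.

The items of $S\setminus P$ contribute at most
$$\sum_{i\in S}(\tau-g_i)_+=\sum_{i\in S}\max\{g_i,\tau\}-g(S)\le\sum_{k\in P}\max\{g_k,\tau\}-g(S)=\lambda-g(S).\qquad∎$$

### B.2 Proof of Lemma 3

Let $\hat L(f)$ be the total empirical log loss, and let $D(f)=\mathbb E_{x,S}H_S^2(f(x),f^\star(x))$. For fixed $f$, independence gives
$$\mathbb E\,e^{-(\hat L(f)-\hat L(f^\star))/2}=(1-D(f)/2)^n\le e^{-nD(f)/2}.$$
Let $\mathcal C$ be a finite set of functions. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $f\in\mathcal C$ satisfy
$$nD(f)\le2\log(|\mathcal C|/\delta)+\hat L(f)-\hat L(f^\star).$$
For a finite class, take $\mathcal C=\mathcal F$.

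For the linear class, take a $1/n$-net of the parameter ball of size at most $(1+2Bn)^d$. Let $f'$ be the net point nearest to the minimizer $\hat f$. The log loss is $2$-Lipschitz, so $\hat L(f')-\hat L(f^\star)\le2$ and $H_S^2(\hat f(x),f'(x))\le2/n$. The triangle inequality gives $D(\hat f)\le2D(f')+4/n$, which proves the claim. ∎

### B.3 Proof of Lemma 4

**The error measure.** Put $a_i=(r_i-\rho_v)_+$ and $G(S)=\rho_v-\sum_{i\in S}a_iv_i$. By (1) and (2), $G\ge0$ and $G(S_v)=0$. Define
$$\xi_i(y)=|\sqrt{y_i}-\sqrt{v_i}|,\qquad Q(y)=\sum_{i=1}^N\xi_i(y)^2,$$
$$\Phi(y)=\max_{S\in\mathcal S}\frac{\sum_{i\in S}a_i|y_i-v_i|-\frac12G(S)}{Z_v(S)},\qquad\Psi(y)=\min\{1,\Phi(y)+9Q(y)\}.$$
Taking $S=S_v$ shows that $\Phi\ge0$. We also have
$$|y_i-v_i|\le\xi_i(y)^2+2\sqrt{v_i}\,\xi_i(y).\tag{10}$$
By Cauchy–Schwarz and $2\sqrt{v(S)}\le Z_v(S)$, it follows that
$$\sum_{i\in S}|y_i-v_i|\le\big(Q(y)+\sqrt{Q(y)}\big)Z_v(S).$$
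Consequently,
$$\Phi(y)\le\tfrac14+2Q(y),\qquad\text{and}\qquad\tfrac12\le\frac{Z_y(S)}{Z_v(S)}\le\tfrac32\ \text{ if }Q(y)\le\tfrac19.\tag{11}$$

Suppose that $\Psi(u)<1$, and write $\phi=\Phi(u)$. The definition of $\Phi$ gives, for every $S$,
$$\tfrac12G(S)-\phi Z_v(S)\le\rho_v-\sum_{i\in S}a_iu_i\le\tfrac32G(S)+\phi Z_v(S).\tag{12}$$
By (1), the middle expression is at most $Z_u(S)(\rho_v-R(S,u))$, with equality for $S=S_v$. Use the upper bound at $S_v$, the lower bound at $S_u$, and (11). This yields
$$|\rho_u-\rho_v|\le2\phi.\tag{13}$$

**Proof of (6).** The claim is trivial if $\Psi(u)=1$, so assume $\Psi(u)<1$. Let $\Delta(S)=\rho_u-R(S,u)$. By (11)–(13),
$$\tfrac12G(S)-\phi Z_v(S)\le\tfrac32Z_v(S)\big(\Delta(S)+2\phi\big),$$
so $G(S)/Z_v(S)\le3\Delta(S)+8\phi$.

If all items of $S$ have $r_i>\rho_u$, then $r_i-\rho_v\ge a_i-2\phi$ on $S$. By (1),
$$\rho_v-R(S,v)\le\frac{G(S)}{Z_v(S)}+2\phi\le3\Delta(S)+10\phi .$$
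This covers $S_u$ and the support of $\nu_1$. The added singletons cost at most $N/\gamma$. By (4), the total is at most $(N+9A)/\gamma+10\phi$, which proves (6).

**Proof of (7).** Write $I=\mathbb E_{S\sim q}H_S^2(y,v)$. Apply Lemma 1 to $\{i\}$ with $\alpha_i=1$ and the roles of $y$ and $v$ exchanged. It gives $\xi_i(y)^2\le4H^2_{\{i\}}(y,v)$, and therefore
$$Q(y)\le4\gamma I.\tag{14}$$
If $\Psi(u)=1$, then (11) gives $\Psi(y)\le\frac14+11Q(y)$. If $Q(y)>\frac19$, then $\Psi(y)\le9Q(y)$. In both cases (7) follows from (14).

Assume now that $\Psi(u)<1$ and $Q(y)\le\frac19$. Then $Z_y(S)\le3Z_u(S)$ for every $S$. Write $e_i=e_i(q)$. Lemma 1, again with the roles exchanged and now with weights $a_i$, gives
$$\sum_ie_ia_i\xi_i(y)^2\le\mathbb E_{S\sim q}\Big[\frac{2Z_y(S)}{Z_u(S)}H_S^2(y,v)\Big]\le6I.\tag{15}$$

Let $\zeta=2\phi+6A/\gamma$, so that $|\lambda-\rho_v|\le\zeta$ by (13). From $v_i\le2u_i+2\xi_i(u)^2$ and from (12), we obtain
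$$a_iv_i\le2g_i+2\zeta u_i+2\xi_i(u)^2,\qquad\lambda-g(S)\le\tfrac32G(S)+\phi Z_v(S)+\zeta Z_u(S).$$
We have $e_i\ge e_i(\nu_1)$, and the singletons ensure $\gamma e_i\ge\frac12$. Hence (5) and (11) give
$$\begin{aligned}\sum_{i\in S}\frac{a_iv_i}{\gamma e_i}&\le4\big(\lambda-g(S)\big)+4\zeta Z_u(S)+4Q(u)\\
&\le6G(S)+Z_v(S)\big(4\phi+12\zeta+4Q(u)\big)\\
&\le6G(S)+Z_v(S)\big(28\Psi(u)+72A/\gamma\big).\end{aligned}$$
By AM–GM,
$$2a_i\sqrt{v_i}\,\xi_i(y)\le\frac{a_iv_i}{112\gamma e_i}+112\gamma e_ia_i\xi_i(y)^2 .$$
Combining the last two displays with (10) and (15) gives, for every $S$,
$$\sum_{i\in S}a_i|y_i-v_i|\le Q(y)+\tfrac12G(S)+Z_v(S)\Big(\tfrac14\Psi(u)+\frac A\gamma\Big)+672\gamma I.$$
Thus $\Phi(y)\le Q(y)+\frac14\Psi(u)+A/\gamma+672\gamma I$. Adding $9Q(y)$ and using (14) proves (7). ∎

### B.4 Proof of Theorem 5

Let $\psi_m=\mathbb E\,\Psi(f_m(x))$, where $(x,r)$ is a fresh sample and $\Psi$ is defined by $r$ and $v=f^\star(x)$. By (6), the expected regret of a round in epoch $m$ is at most $10\psi_m+10\sqrt{N\mathcal E_m}$.

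We claim that
$$\psi_{m+1}\le\tfrac14\psi_m+713\sqrt{N\mathcal E_m}+T^{-2}.$$
Given the earlier epochs, the data of epoch $m$ are i.i.d. If $\gamma_m=\sqrt{N/\mathcal E_m}$, the claim follows from (7) and Assumption 2, using $\Psi\le1$ on the failure event. Otherwise $\sqrt{N\mathcal E_m}>1/2$, and the claim is trivial.

Multiply the claim by $n_{m+1}=2n_m$ and sum over all epochs but the last. Since $n_1\psi_1\le1$, rearranging gives
$$\sum_mn_m\psi_m\le2+4\sum_mn_m\big(713\sqrt{N\mathcal E_m}+T^{-2}\big).$$
The theorem follows because $\sum_mn_m\le2T$. ∎

### B.5 Proof of Theorem 7

**Construction.** Let $A_0=\lfloor N/K\rfloor\ge4$, and fix disjoint groups $C_1,\dots,C_{A_0}$ of $K$ items each. Choose $n=2^k\in[A_0^4,2A_0^4)$, and set
$$M=\Big\lfloor\frac{\log F}{6\log A_0}\Big\rfloor\ge1,\qquad L=\frac TM,\qquad s=\frac{3L}{2A_0},\qquad\varepsilon^2=\frac{A_0\log A_0}{200L}.$$
The assumptions imply $L\ge n\ge256$ and $\varepsilon\le1/(10A_0)$.

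The context $x_t=(m_t,z_t)$ is uniform on $[M]\times\mathbb F_2^k$. Write $\chi_j(z)=(-1)^{\langle j,z\rangle}$. A function is indexed by one pair $(a_m,j_m)\in[A_0]\times\mathbb F_2^k$ for each $m\in[M]$, and it is given by
$$f_i(m,z)=\frac{1+\varepsilon\chi_{j_m}(z)\mathbf 1[i\in C_{a_m}]}{2K}.$$
There are at most $(A_0n)^M\le A_0^{6M}\le F$ such functions. We draw all indices independently and uniformly.

Fix $m$, and condition on the indices of all $m'\ne m$. Let $\mathbb P_{a,j}$ be the law of the interaction when $(a_m,j_m)=(a,j)$. Let $\mathbb P_0$ be the law when all values at the contexts $(m,\cdot)$ equal $1/(2K)$. For a group $a$, define
$$w_t=\mathbf 1[m_t=m]\,\frac{|S_t\cap C_a|}{K},\qquad U_a=\sum_tw_t .$$
Since $\sum_a\mathbb E_0U_a\le L$, Markov's inequality gives
$$\frac1{A_0}\sum_a\mathbb P_0(U_a\le s)\ge\frac13.\tag{16}$$

**A lightly explored group is hard to detect.** Fix $a$. Call round $t$ *active* if $m_t=m$ and $\sum_{t'\le t}w_{t'}\le s$. This is determined before $i_t$ is drawn. Let $Y_t$ indicate that $t$ is active and $i_t\in C_a$. Let $\pi_t$ be its conditional mean under $\mathbb P_0$, given the past, $x_t$ and $S_t$. Then $\pi_t\le1/3$ and $\sum_t\pi_t\le s/2$. Define
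$$\ell_{t,j}=\frac{1+\varepsilon\chi_j(z_t)Y_t}{1+\varepsilon\chi_j(z_t)\pi_t}=1+\frac{\varepsilon(\chi_j(z_t)-\varepsilon\pi_t)}{1-\varepsilon^2\pi_t^2}(Y_t-\pi_t),$$
and put $\Lambda_j=\prod_t\ell_{t,j}$ and $\bar\Lambda=\frac1n\sum_j\Lambda_j$.

We have $\mathbb E_0\Lambda_j=1$, and $\Lambda_j=d\mathbb P_{a,j}/d\mathbb P_0$ on the event $\{U_a\le s\}$. By Cauchy–Schwarz,
$$\frac1n\sum_j\mathbb P_{a,j}(U_a\le s)\ge\mathbb P_0(U_a\le s)-\sqrt{\mathbb E_0\bar\Lambda^2-1}.\tag{17}$$

We first bound fourth moments. Conditionally, $X=\ell_{t,j}-1$ has mean zero, $|X|\le1$, and $\mathbb EX^2\le1.44\,\varepsilon^2\pi_t$. Thus $\mathbb E(1+X)^4\le1+11\,\mathbb EX^2\le e^{16\varepsilon^2\pi_t}$. It follows that
$$\mathbb E_0\Lambda_j^4\le e^{8\varepsilon^2s}\le A_0.$$

Next, let
$$c_t=\frac{\varepsilon^2\pi_t(1-\pi_t)}{(1-\varepsilon^2\pi_t^2)^2}\le\varepsilon^2\pi_t,\qquad D_l=\sum_tc_t\big(\chi_l(z_t)+\varepsilon\big).$$
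The conditional mean of $\ell_{t,j}\ell_{t,j'}$ is
$$1+c_t\big(\chi_j(z_t)-\varepsilon\pi_t\big)\big(\chi_{j'}(z_t)-\varepsilon\pi_t\big)\le\exp\big(c_t(\chi_{j+j'}(z_t)+\varepsilon)\big).$$
Hence $\mathbb E_0[\Lambda_j\Lambda_{j'}e^{-D_{j+j'}}]\le1$. Using $1-e^{-D}\le|D|$ and Cauchy–Schwarz,
$$\mathbb E_0[\Lambda_j\Lambda_{j'}]-1\le\mathbb E_0\big[\Lambda_j\Lambda_{j'}|D_{j+j'}|\big]\le\sqrt{A_0\,\mathbb E_0D_{j+j'}^2}.\tag{18}$$

Let $T_z$ count the rounds with context $(m,z)$. It is binomial with mean $L/n\ge1$, so $\mathbb ET_z^2\le2L^2/n^2$. Parseval's identity gives, on every sample path,
$$\frac1n\sum_l\Big(\sum_tc_t\chi_l(z_t)\Big)^2=\sum_z\Big(\sum_{t:z_t=z}c_t\Big)^2\le\varepsilon^4\sum_zT_z^2.$$
By the triangle inequality,
$$\Big(\frac1n\sum_l\mathbb E_0D_l^2\Big)^{1/2}\le\frac{\sqrt2\,\varepsilon^2L}{\sqrt n}+\frac{\varepsilon^3s}2\le\frac{\log A_0}{100A_0}.$$
Averaging (18) over $j,j'$ now gives $\mathbb E_0\bar\Lambda^2-1\le1/100$. By (16) and (17), the event $U_{a_m}\le s$ has probability at least $\frac13-\frac1{10}$ when $(a_m,j_m)$ is uniform.

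**Regret.** Let $T^+$ count the rounds with $m_t=m$ and $\chi_{j_m}(z_t)=1$. Given $j_m$, it is binomial with mean at least $L/2$. Chebyshev's inequality gives $\Pr(T^+<0.4L)\le50/L<1/5$. Since $s\le3L/8$, we have $T^+-U_{a_m}\ge L/40$ with probability at least $1/30$.

In a round counted by $T^+$, the best set has total value $(1+\varepsilon)/2$, while $S_t$ has total value at most $(1+\varepsilon w_t)/2$, with $w_t$ defined for $a=a_m$. The map $z\mapsto z/(1+z)$ has slope at least $1/4$ on $[0,1]$. The round therefore incurs regret at least $\varepsilon(1-w_t)/8$. All other rounds incur nonnegative regret.

The rounds with $m_t=m$ thus contribute at least $\varepsilon L/9600$ in expectation. Summing over $m$ and using $M\ge\log F/(12\log A_0)$, the regret averaged over $f^\star$ is at least
$$\frac{\varepsilon T}{9600}\ge\frac1{9600}\sqrt{\frac{A_0T\log F}{2400}}.$$
Since $A_0\ge N/(2K)$, the theorem follows. ∎

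## Appendix C. Omitted Details in Section 4

Throughout this appendix, write $h(S)=\mathbb E_{y\sim p}H_S^2(y,v)$, $\delta_i=\delta(u_i,v_i)$, and $c_0=288$.

### C.1 Proof of Lemma 8

We omit the argument $S$ from $Z_u$, $Z_v$ and $h$.

**The bound with $Z_v$.** Define
$$\varphi_i(s)=\min\{b_i,\max\{s,v_i\}\}\,\delta(s,v_i)^2 .$$
Fix $y$, and let $m_i=\max\{y_i,v_i\}$. Let $\alpha_i=\min\{b_i,m_i\}/m_i$, with $\alpha_i=0$ if $m_i=0$. Then $\alpha_i\le1$ and $\sum_{i\in S}\alpha_iy_i\le b(S)\le1$. Since $m_i\delta(y_i,v_i)^2\le4(\sqrt{y_i}-\sqrt{v_i})^2$, Lemma 1 gives
$$\sum_{i\in S}\varphi_i(y_i)\le8Z_vH_S^2(y,v).$$
The function $\varphi_i$ is non-increasing on $[0,v_i]$ and non-decreasing on $[v_i,\infty)$. By centrality, $\varphi_i(y_i)\ge\varphi_i(u_i)=b_i\delta_i^2$ with probability at least $1/3$. Taking expectations gives
$$\sum_{i\in S}b_i\delta_i^2\le24Z_vh.$$
This proves the lemma when $Z_v\le12Z_u$.

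**The case $Z_v>12Z_u$.** Fix $y$, and put
$$\eta^2=Z_vH_S^2(y,v),\qquad I=\{0\}\cup\{i\in S:y_i\le u_i\}.$$
Then $\sum_{i\in I}y_i\le Z_u$. With $c$ as in (3), that identity gives $c\le1+\eta$ and $\sum_{i\in I}(\sqrt{v_i}-c\sqrt{y_i})^2\le\eta^2$. By the triangle inequality,
$$\Big(\sum_{i\in I}v_i\Big)^{1/2}\le\eta+(1+\eta)\sqrt{Z_u}\le(1+2\eta)\sqrt{Z_u}.$$
Square this and take the expectation over $y$. Each index belongs to $I$ with probability at least $1/3$, so
$$Z_v/3\le2Z_u+8Z_uZ_vh.$$
Since $2Z_u<Z_v/6$, we obtain $1\le48Z_uh$. The lemma follows because $\sum_{i\in S}b_i\delta_i^2\le1$. ∎

### C.2 Proof of Theorem 9

Suppose that $0\le b_i\le\max\{u_i,v_i\}$ and that $b(S)\le1$ for all $S\in\mathcal S$. Summing Lemma 8 against $\nu(S)/Z_u(S)$ gives, for any measure $\nu$,
$$\sum_{i=1}^Ne_i(\nu)\,b_i\delta_i^2\le c_0\sum_S\nu(S)h(S).\tag{19}$$

**Step 1: the true optimum is not much larger than $\lambda$.** We show that
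$$\rho_v-\lambda\le4c_0\gamma\,\mathbb E_{S\sim q}h(S).\tag{20}$$
Assume $\rho_v>\lambda$, as otherwise there is nothing to prove. All items of $S_v$ then have $r_i>\lambda$. By (1),
$$Z_v(S_v)(\rho_v-\lambda)=\sum_{i\in S_v}(v_i-u_i)(r_i-\lambda)-\big(\lambda-g(S_v)\big).$$
Let $L=\{i\in S_v:v_i>2u_i\}$. For $i\in S_v\setminus L$, the summand is at most $2g_i\delta_i$. When $g_i>0$, AM–GM gives
$$2g_i\delta_i\le\frac{g_i}{2\gamma e_i(\nu_1)}+2\gamma e_i(\nu_1)g_i\delta_i^2 .$$
By (5), the first terms on the right sum to at most $\lambda-g(S_v)$. Dividing by $Z_v(S_v)\ge1$, we obtain
$$\rho_v-\lambda\le\sum_{i\in L}\frac{v_i(r_i-\lambda)}{Z_v(S_v)}+2\gamma\sum_{i=1}^Ne_i(\nu_1)g_i\delta_i^2 .$$
By (19) with $b=g$, the second term is at most $2c_0\gamma\sum_S\nu_1(S)h(S)$.

For the first term, take $b_i=\mathbf 1[i\in L]\,v_i/Z_v(S_v)$, which satisfies $b_i\le v_i$ and $\sum_ib_i\le1$. On $L$ we have $\delta_i>1/2$, and $r_i-\lambda=\gamma e_i(\nu_2)$ by (8). The first term is therefore at most
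$$4\gamma\sum_ie_i(\nu_2)b_i\delta_i^2\le4c_0\gamma\sum_S\nu_2(S)h(S).$$
Since $\nu_1+\nu_2\le q$, this proves (20).

**Step 2: the offered sets are nearly as good as predicted.** Let $S$ be in the support of $q$, so that all its items have $r_i>\rho_u$. Put $\Delta(S)=\rho_u-R(S,u)$. We show that
$$\rho_u-R(S,v)\le2\Delta(S)+2\sqrt{c_0h(S)}.\tag{21}$$

Suppose first that $Z_v(S)\ge Z_u(S)/2$. Take $b_i=u_i(r_i-\rho_u)$ on $S$, so that $b(S)\le1$ by (2). Use (1), the inequality $u_i-v_i\le u_i\delta_i$, Cauchy–Schwarz, and Lemma 8:
$$Z_v(S)\big(\rho_u-R(S,v)\big)\le Z_u(S)\Delta(S)+\sum_{i\in S}b_i\delta_i\le Z_u(S)\Delta(S)+\sqrt{c_0Z_v(S)h(S)}.$$
Dividing by $Z_v(S)$ gives (21).

Suppose instead that $Z_v(S)<Z_u(S)/2$. Take $b_i=u_i/Z_u(S)$. Then
$$\sum_{i\in S}b_i\delta_i\ge\frac{Z_u(S)-Z_v(S)}{Z_u(S)}>\frac12 .$$
Cauchy–Schwarz and Lemma 8 give $1/4\le c_0Z_v(S)h(S)$. By (1),
$$\rho_u-R(S,v)\le\frac1{Z_v(S)}\le\frac1{\sqrt{Z_v(S)}}\le2\sqrt{c_0h(S)},$$
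which again gives (21).

**Step 3: conclusion.** By (4) and (8), $\mathbb E_{S\sim q}\Delta(S)\le4A/\gamma$. Also $2\sqrt{c_0h}\le1/\gamma+c_0\gamma h$. Add (20), the identity $\lambda-\rho_u=6A/\gamma$, and the expectation of (21):
$$\rho_v-\mathbb E_{S\sim q}R(S,v)\le\frac{6A+8A+1}{\gamma}+5c_0\gamma\,\mathbb E_{S\sim q}h(S).\qquad∎$$

### C.3 Proof of Theorem 10

Condition on the past, on $p_t$, and on $(x_t,r_t)$. Let $p$ be the law of $f(x_t)$ for $f\sim p_t$.

Fix $i$. The set $\{s:\Pr_p[y_i\le s]<1/3\}$ is downward closed and has probability at most $1/3$ under $p$. Each approximate sample falls in it with probability at most $5/12$. The median falls in it only if at least half of the samples do. By Hoeffding's inequality, this has probability at most $e^{-n_0/72}\le1/(2NT)$. The other side is symmetric, so $u_t$ is central for $p$ with probability at least $1-1/T$.

Apply Theorem 9 when $u_t$ is central, and bound the regret by one otherwise. Summing over rounds and using Assumption 3 gives
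$$\mathbf{Reg}_{\mathsf{MNL}}\le\frac{15AT}\gamma+1440\,\gamma\,\mathbf{Est}+1.$$
If $\gamma=\sqrt{AT/\mathbf{Est}}$, this is $O(\sqrt{AT\,\mathbf{Est}})$. Otherwise $T<4A\,\mathbf{Est}$, and $\mathbf{Reg}_{\mathsf{MNL}}\le T\le2\sqrt{AT\,\mathbf{Est}}$. Finally, $A\le2N/K$. ∎

### C.4 Proof of Lemma 11

**Estimation.** Let
$$\Xi_t=\mathbb E_{f\sim p_1}\prod_{s\le t}\sqrt{\frac{\mu_{i_s}(S_s,f(x_s))}{\mu_{i_s}(S_s,f^\star(x_s))}},\qquad h_t=\mathbb E_{f\sim p_t}H^2_{S_t}(f(x_t),f^\star(x_t)).$$
Given everything that precedes $i_t$, the mean of $\Xi_t/\Xi_{t-1}$ is
$$\mathbb E_{f\sim p_t}\sum_i\sqrt{\mu_i(S_t,f(x_t))\,\mu_i(S_t,f^\star(x_t))}=1-\frac{h_t}2 .$$
Since $\log z\le z-1$ and $\Xi_0=1$, we obtain $\mathbb E\sum_th_t\le-2\,\mathbb E\log\Xi_T$.

For a finite class, $\Xi_T\ge1/|\mathcal F|$, which proves the first claim.

For the linear class, let $\zeta=1/(1+BT/d)$. The set $\{(1-\zeta)\theta^\star+\zeta\theta:\|\theta\|_2\le B\}$ has prior mass $\zeta^d$ and lies within distance $2\zeta B$ of $\theta^\star$. The log loss is $2$-Lipschitz, so
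$$-\log\Xi_T\le d\log(1/\zeta)+2\zeta BT\le d\log(1+BT/d)+2d.$$

**Sampling.** We use the following result of Bubeck et al. (2018, Theorem 1). Let $V$ be convex, $L$-Lipschitz and $\beta$-smooth on the unit ball of $\mathbb R^d$. Projected Langevin Monte Carlo returns a sample within total variation distance $\epsilon$ of the density proportional to $e^{-V}$ on that ball, using $\mathrm{poly}(d,L,\beta,1/\epsilon)$ gradient and projection steps.

After rescaling $\theta$ by $B$, the distribution (9) has this form with $L\le BT$ and $\beta\le B^2T$. Each gradient costs $O(dKT)$ operations. Taking $\epsilon=1/12$ completes the proof. ∎
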